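# Convergence Guarantees for Stochastic Regression Below the Lai–Wei Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning systems choose their own data, and unknown parameters must then be estimated from the log. For linear models the standard guarantee is the excitation condition of Lai and Wei, which is sharp for least squares. We ask how much excitation is needed when any estimator is allowed. For logs with unmarked exploration of prescribed probability and size, and regressors of prescribed growth, we give a necessary and sufficient condition for a consistent estimator to exist. With bounded regressors, any divergent amount of exploration is enough, and a recursive estimator converges at the iterated logarithm rate in that amount. We also show that for no estimator can the limit in the Lai–Wei condition be relaxed to a finite constant. In an example with exploration probability $1/t$, our estimators converge and least squares does not.

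## 1 Introduction and Related Work

Controllers, pricing rules and bandit policies pick each input after seeing earlier outputs. The basic model for their data is $y_t=x_t^\top\theta+\xi_t$, where $x_t\in\mathbb R^d$ may depend on the past. Let $\lambda_{\min}(n)$ and $\lambda_{\max}(n)$ be the extreme eigenvalues of $\sum_{t\le n}x_tx_t^\top$. For inputs fixed in advance, $\lambda_{\min}(n)\to\infty$ makes least squares converge (Lai, Robbins & Wei, 1978). With feedback and Gaussian noise, this remains true for Lebesgue almost every $\theta$ (Sternby, 1977), but exceptional parameters exist (Nassiri-Toussi & Ren, 1994). To cover every $\theta$, Lai & Wei (1982) also require

$$\lambda_{\min}(n)/\ln\lambda_{\max}(n)\to\infty. \tag{1}$$

They show that least squares can fail when the ratio has a finite limit. Wei (1985) refines their analysis, and Khamaru et al. (2021) and Lattimore (2023) prove related finite sample lower bounds. To our knowledge, the excitation needed for consistency of *some* estimator has remained undetermined.

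Our starting point is an idea of Rawson & Balan (2021). They study an epsilon greedy policy that explores with probability $\epsilon_t$. They count the exploring steps and bound the error of a predictor, trained on the whole log, by that count alone. Convergence should then fail only under starvation, when $\sum_t\epsilon_t<\infty$. Their schedule $\epsilon_t=1/t$ supplies excitation of order $\ln n$, exactly where (1) breaks down. We carry their accounting over to stochastic regression, with an unknown feedback rule and no record of which steps explored. With bounded regressors it is false for least squares but true for another estimator. A weighted version of their count then gives the exact threshold for regressors of any growth.

Several tools are borrowed. The weights in Algorithm 1 are those of Deshpande et al. (2018), who use them to debias least squares under stronger excitation. We add restarts and drop the least squares pilot. Algorithm 2 combines leverage screening (Cesa-Bianchi et al., 2009) with an implicit update (Kulis & Bartlett, 2010). Our exploration assumption is a decaying form of conditional richness (Guo, 1990) and of the block small ball condition (Simchowitz et al., 2018). Decaying excitation is classical in adaptive control (Chen & Guo, 1991) and has recently been studied for stochastic gradient descent in bandits (Shen et al., 2026).

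## 2 Algorithm

We use two estimators. Write $|\cdot|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$, and $e_1,\dots,e_d$ for the standard basis. Algorithm 1 is for bounded regressors. It has no tuning parameters and costs $O(d^2)$ per step.

**Algorithm 1: Restarted Decorrelation**

**Input:** the stream $(x_t,y_t)$.
**Output:** estimates $\hat\theta_t$.
**Begin:** Set $j=1$, $\hat\theta=0$, $M=I$, $a=0$. For $t=1,2,\dots$:

1. Let $w_t=Mx_t/(2^j+|x_t|^2)$.
2. Set $a\leftarrow a+w_t(y_t-x_t^\top\hat\theta)$ and $M\leftarrow M-w_tx_t^\top$.
3. If $\|M\|_F\le 1/2$, end stage $j$: set $\hat\theta\leftarrow\hat\theta+a$, $j\leftarrow j+1$, $M\leftarrow I$, $a\leftarrow0$.
4. Report $\hat\theta_t=\hat\theta$.

Algorithm 2 allows growing regressors. Time is cut into blocks of length $h$, and block $k$ consists of the steps $(k-1)h<t\le kh$. For $t$ in block $k$ we write $c(t)=c_k$ and $\delta(t)=\delta_k$. Lemma 3.6 will supply the weights $c_k$ and the budget $\Gamma$.

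**Algorithm 2: Screened Instruments**

**Input:** a level $j$; sizes $\delta_1,\dots,\delta_n$; weights $\frac12\ge c_1\ge\dots\ge c_n>0$; a budget $\Gamma\ge1$; the first $n$ blocks of data.
**Output:** an estimate $\hat\theta^{(j)}$.
**Begin:** Set $V_0=I$, $H=\emptyset$, and $z_0^i=e_i$ for $i\le d$. For $t=1,\dots,nh$:

1. For each $i$, let $z_t^i$ minimize $(x_t^\top z)^2+c(t)\|z-z_{t-1}^i\|_{V_{t-1}}^2$ subject to $e_i^\top z=1$. Let $\omega_t^i$ be the minimum value and $\psi_t^i=x_t^\top z_t^i$.
2. If $x_t^\top V_{t-1}^{-1}x_t>\max\{\delta(t),c(t)\}$, add $t$ to $H$ and set $V_t=V_{t-1}+x_tx_t^\top$. Otherwise set $V_t=V_{t-1}$.

Put $G=I+\sum_{t\in H}c(t)x_tx_t^\top$ and $W_i=\sum_t\omega_t^i$. Return the shortest $\vartheta$ satisfying the following convex constraints, or $0$ if there is none:

$$|\vartheta|\le j,\qquad \Big\|\sum_{t\in H}c(t)x_t(y_t-x_t^\top\vartheta)\Big\|_{G^{-1}}^2\le j^2\Gamma,\qquad \Big|\sum_t\psi_t^i(y_t-x_t^\top\vartheta)\Big|\le \frac{W_i}{j}+j^3\quad(i\le d). \tag{2}$$

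## 3 Results

An *experiment* consists of $\theta\in\mathbb R^d$ and a process $(x_t,y_t)$, adapted to a filtration $(\mathcal F_t)$, with $y_t=x_t^\top\theta+\xi_t$. With $\mathcal G_t=\sigma(\mathcal F_{t-1},x_t)$, we assume

$$\mathbb E[\xi_t\mid\mathcal G_t]=0,\qquad \mathbb E[\xi_t^2\mid\mathcal G_t]\le\sigma^2$$

for an unknown constant $\sigma>0$. An estimator sees only the pairs $(x_t,y_t)$. The following theorem is our benchmark.

**Theorem 3.1** [Lai & Wei (1982), Lemma 1 and Theorem 1]. *Suppose $\mathbb E[|\xi_t|^q\mid\mathcal G_t]$ is bounded for some $q>2$ and $\lambda_{\min}(n)\to\infty$ almost surely. Then the squared error of least squares is $O(\ln\lambda_{\max}(n)/\lambda_{\min}(n))$ almost surely.*

A *schedule* consists of a block length $h$, probabilities $\epsilon_k\in[0,1]$, sizes $\delta_k\in(0,1]$, and growth bounds $1\le B_1\le B_2\le\cdots$. Let $\mathbb P_k$ be the conditional law of the regressors of block $k$ given $\mathcal F_{(k-1)h}$. An experiment *follows the schedule* if almost surely there is a finite $\kappa\ge1$, possibly random, such that for all $k$ and all unit vectors $v$,

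$$\mathbb P_k\Big(\max_{t\in\text{block }k}|x_t^\top v|\ge\delta_k/\kappa\Big)\ge\epsilon_k/\kappa,\qquad \max_{t\in\text{block }k}|x_t|\le e^{\kappa B_k}. \tag{3}$$

Epsilon greedy sampling from a fixed law whose support spans $\mathbb R^d$ has $h=1$ and $\delta_k=1$. Adding independent isotropic Gaussian noise of size $\delta_k$ to each input has $\epsilon_k=1$. The rest of the feedback rule is arbitrary.

Put $N_n=\sum_{k\le n}\epsilon_k\delta_k^2$. We say that the schedule *starves* if there is a set $S\subseteq\mathbb N$ with

$$\sum_{k\notin S}\epsilon_k\delta_k^2<\infty\qquad\text{and}\qquad \sum_{k\in S,\,k\le n}\epsilon_k\delta_k=O(B_n). \tag{4}$$

Exploration outside $S$ carries finite information. Exploration inside $S$ can be masked by letting the regressors grow. Note that the two sums have different powers of $\delta_k$.

**Theorem 3.2.** *Fix $d\ge2$ and a schedule.*

*(a) If the schedule does not starve, there is an estimator that converges to $\theta$ almost surely in every experiment following the schedule.*

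*(b) If the schedule starves, no estimator converges to $\theta$ in probability in every experiment following the schedule. This holds even for independent $N(0,1)$ noise.*

**Theorem 3.3.** *Suppose an experiment follows a schedule with bounded $B_k$ and $N_n\to\infty$. Then Algorithm 1 converges to $\theta$ almost surely. If also $\mathbb E[|\xi_t|^q\mid\mathcal G_t]$ is bounded by a constant for some $q>2$, then almost surely*

$$\sup_{t\ge nh}|\hat\theta_t-\theta|^2=O\Big(\frac{\ln\ln N_n}{N_n}\Big).$$

The proof is in the appendix. This is the rate of least squares on $N_n$ independent observations. When $\lambda_{\min}$ is of order $N_n$ and $\lambda_{\max}$ of order $n$, Theorem 3.1 gives only $\ln(n)/N_n$.

**Theorem 3.4.** *Let $d\ge2$ and $c>0$. There is a deterministic feedback rule, not depending on $\theta$, such that on every sample path $|x_t|^2\le2$ and*

$$\liminf_n\lambda_{\min}(n)/\ln\lambda_{\max}(n)\ge c,$$

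*and under independent $N(0,1)$ noise no estimator converges in probability for every $\theta$. The estimator may know the rule.*

The proof is in Section 4. For Theorem 3.2 we need three lemmas. The first is a weighted, conditional version of the exploration count of Rawson and Balan.

**Lemma 3.5.** *Let $A_k$ be adapted events, let $p_k$ be their conditional probabilities given the past, and let $g_k\in[0,1]$ be constants. For $\ell>0$, with probability at least $1-2e^{-\ell}$, for all $n$,*

$$\tfrac12\sum_{k\le n}g_kp_k-\ell\ \le\ \sum_{k\le n}g_k1_{A_k}\ \le\ 2\sum_{k\le n}g_kp_k+\ell .$$

*Proof.* On $[0,1]$ we have $1-e^{-g}\ge g/2$ and $e^g-1\le2g$. So $\exp\sum_{k\le n} g_k(p_k/2-1_{A_k})$ and $\exp\sum_{k\le n} g_k(1_{A_k}-2p_k)$ are nonnegative supermartingales starting at 1. Each ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. ∎

**Lemma 3.6.** *Suppose the schedule does not starve. For every $C\ge1$ there are $n$ and $\frac12\ge c_1\ge\dots\ge c_n>c_{n+1}=0$ with*

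$$\sum_{k\le n}\epsilon_k\delta_k\min\{\delta_k,c_k\}\ge C\,\Gamma,\qquad \Gamma:=1+\sum_{k\le n}(c_k-c_{k+1})B_k. \tag{5}$$

*Proof.* For each $n$ consider the linear program

$$\min_{s\in[0,1]^n}\sum_{k\le n}\epsilon_k\delta_k^2(1-s_k)\quad\text{subject to}\quad\sum_{k\le m}\epsilon_k\delta_ks_k\le2CB_m\quad(m\le n).$$

Suppose every value is at most $2C$. A coordinatewise limit point $s\in[0,1]^{\mathbb N}$ of the minimizers satisfies all the constraints. By Fatou's lemma, $\sum_k\epsilon_k\delta_k^2(1-s_k)\le2C$. Then $S=\{k:s_k\ge1/2\}$ satisfies (4), a contradiction.

So some program has value above $2C$. Take optimal Lagrange multipliers $\mu_m\ge0$ and put $a_k=\sum_{m=k}^n\mu_m$. Minimizing the Lagrangian over $[0,1]^n$ and using linear programming duality gives

$$\sum_{k\le n}\epsilon_k\delta_k\min\{\delta_k,a_k\}-2C\sum_{m\le n}\mu_mB_m>2C.$$

Set $c_k=\min\{a_k,1/2\}$. Then $c_k-c_{k+1}\le\mu_k$. Also $\min\{\delta_k,c_k\}\ge\frac12\min\{\delta_k,a_k\}$, since $\delta_k\le1$. Dropping the indices with $c_k=0$ gives (5). ∎

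**Lemma 3.7.** *In Algorithm 2, every $v$ with $e_i^\top v=1$ satisfies*

$$\sum_t\psi_t^i\,x_t^\top v\ \ge\ \tfrac12W_i-\|v\|_G^2.$$

*Proof.* Drop the superscript $i$. The direction $v-z_t$ preserves the constraint, so first order optimality gives

$$\psi_t\,x_t^\top v=\psi_t^2+c(t)(z_t-z_{t-1})^\top V_{t-1}(z_t-v).$$

Let $E_t=\|z_t-v\|_{V_t}^2$. The last term equals

$$\frac{c(t)}2\Big(\|z_t-z_{t-1}\|_{V_{t-1}}^2+E_t-E_{t-1}-1_{t\in H}(\psi_t-x_t^\top v)^2\Big).$$

Since $c(t)\le1/2$, we have $\frac{c(t)}2(\psi_t-x_t^\top v)^2\le\frac12\psi_t^2+c(t)(x_t^\top v)^2$. Hence

$$\psi_t\,x_t^\top v\ge\tfrac12\omega_t+\tfrac{c(t)}2(E_t-E_{t-1})-1_{t\in H}\,c(t)(x_t^\top v)^2 .$$

Because $c(t)$ is nonincreasing and $E_t\ge0$, we have $\sum_tc(t)(E_t-E_{t-1})\ge-c_1E_0$. Finally $E_0=|v|^2-1\le|v|^2$. Summing over $t$ proves the claim. ∎

**Proof of Theorem 3.2(a).** At level $j$, run Algorithm 2 with the values $n=n_j$, $(c_k)$ and $\Gamma$ given by Lemma 3.6 for $C=2^j$. At time $t$, report $\hat\theta^{(j)}$ for the largest $j\le t$ with $n_jh\le t$, or $0$ if there is none. It suffices to prove $\hat\theta^{(j)}\to\theta$.

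Fix an integer $\kappa$ and let $\Omega_\kappa$ be the set where (3) holds with this $\kappa$. These sets cover almost every outcome, so we argue on one of them.

*Step 1: screening is cheap.* Let $D_t=\ln\det V_t$, $\tau_k=\max\{\delta_k,c_k\}$, and $\Lambda_t=\sum_{s\le t}c(s)(D_s-D_{s-1})$. A step of $H$ in block $k$ raises $D$ by at least $\ln(1+\tau_k)\ge\tau_k/2$. So at most $2D_{kh}/c_k$ steps of the first $k$ blocks lie in $H$. On $\Omega_\kappa$,

$$D_{kh}\le d\ln\big(1+2D_{kh}e^{2\kappa B_k}/c_k\big)\le d\ln(1+2D_{kh})+2d\kappa B_k+d\ln(1/c_k).$$

Since $B_k\ge1$, this gives $D_{kh}\le K(B_k+\ln(1/c_k))$ for a constant $K=K(d,\kappa)$. Also $\sum_k(c_k-c_{k+1})\ln(1/c_k)\le\int_0^1\ln(1/c)\,dc=1$. Summation by parts yields

$$\Lambda_{nh}=\sum_{k\le n}(c_k-c_{k+1})D_{kh}\le K\Gamma. \tag{6}$$

*Step 2: the true parameter is feasible.* Let

$$G_t=I+\sum_{s\in H,\,s\le t}c(s)x_sx_s^\top,\qquad U_t=\Big\|\sum_{s\in H,\,s\le t}c(s)x_s\xi_s\Big\|_{G_t^{-1}}^2 .$$

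Both $G_t$ and $\Lambda_t$ are $\mathcal G_t$-measurable. We have $G_t\succeq G_{t-1}$ and $G_t\succeq c(t)V_t$. For $t\in H$ we also have $x_t^\top V_t^{-1}x_t\le D_t-D_{t-1}$. Therefore

$$\mathbb E[U_t\mid\mathcal G_t]\le U_{t-1}+\sigma^21_{t\in H}\,c(t)^2x_t^\top G_t^{-1}x_t\le U_{t-1}+\sigma^2(\Lambda_t-\Lambda_{t-1}).$$

Multiply by $1\{\Lambda_t\le K\Gamma\}$, take expectations and iterate. This gives $\mathbb E[U_{nh}1\{\Lambda_{nh}\le K\Gamma\}]\le\sigma^2K\Gamma$. By Markov's inequality and (6), $\theta$ satisfies the second constraint in (2) on $\Omega_\kappa$, outside an event of probability at most $\sigma^2K/j^2$.

For the third constraint we use the inequality of Dubins & Savage (1965). If $S_m$ is a sum of conditionally centered terms whose conditional variances sum to $\Sigma_m$, then for $a,b>0$,

$$\mathbb P(\exists m:S_m\ge a+b\Sigma_m)\le1/(1+ab).$$

Each $\psi_t^i$ is $\mathcal G_t$-measurable and $\sum_t(\psi_t^i)^2\le W_i$. Apply the inequality to $\pm\sum_t\psi_t^i\xi_t$ with $a=j^3$ and $b=1/(j\sigma^2)$. The third constraint then fails at $\theta$ with probability at most $2d\sigma^2/j^2$. By Borel–Cantelli, almost surely on $\Omega_\kappa$, $\theta$ satisfies (2) for all large $j$.

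*Step 3: exploration makes $W_i$ large.* Fix $i$ and drop the superscript. Let $g_k=\delta_k\min\{\delta_k,c_k\}=\delta_k^2c_k/\tau_k$. Let $A_k$ be the event that some $t$ in block $k$ has $|x_t^\top z_{(k-1)h}|\ge\delta_k/\kappa$.

The vector $z_{(k-1)h}$ is known before the block and has norm at least 1. So on $\Omega_\kappa$ the conditional probability of $A_k$ is at least $\epsilon_k/\kappa$. By Lemma 3.5 and (5), outside an event of probability at most $2e^{-j}$,

$$\sum_{k\le n}g_k1_{A_k}\ge2^j\Gamma/(2\kappa)-j.$$

A block that meets $H$ has $g_k\le c_k\delta_k\le2c_k(D_{kh}-D_{(k-1)h})$. By (6), such blocks contribute at most $2K\Gamma$ to this sum.

In any other block, $V_t$ is a constant matrix $V$ and $\|x_t\|_{V^{-1}}^2\le\tau_k$. If $A_k$ occurs there at step $t$, Cauchy–Schwarz gives

$$\frac{\delta_k}\kappa\le|\psi_t|+\sqrt{\tau_k}\sum_{s\in\text{block }k}\|z_s-z_{s-1}\|_V\le\Big(1+\frac{h\tau_k}{c_k}\Big)^{1/2}\Big(\sum_{s\in\text{block }k}\omega_s\Big)^{1/2}.$$

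So this block adds at least $g_k/(2h\kappa^2)$ to $W_i$. Almost surely on $\Omega_\kappa$, for all large $j$ and all $i$,

$$W_i\ge\frac{2^j\Gamma/(2\kappa)-j-2K\Gamma}{2h\kappa^2}>2j^4\Gamma. \tag{7}$$

*Step 4: feasible points are close.* For large $j$, both $\theta$ and $\hat\theta^{(j)}$ satisfy (2). Their difference $v$ obeys

$$|v|\le2j,\qquad\|(G-I)v\|_{G^{-1}}\le2j\sqrt\Gamma,\qquad\Big|\sum_t\psi_t^ix_t^\top v\Big|\le2W_i/j+2j^3.$$

The first two bounds give $\|v\|_G\le4j\sqrt\Gamma$. Suppose $|v_i|\ge8/j$. Lemma 3.7, applied to $v/v_i$, gives

$$\tfrac12W_i\le\tfrac14W_i+\tfrac14j^4+\tfrac14j^4\Gamma.$$

Then $W_i\le2j^4\Gamma$, contradicting (7). So every coordinate of $v$ is smaller than $8/j$ in absolute value. ∎

**Proof of Theorem 3.2(b).** Let $S$ satisfy (4). We use one step in each block and set the other regressors to zero, so we may assume $h=1$. Take $\theta=(\alpha,\beta,0,\dots,0)$ with $\beta\in\{-1,1\}$, and independent $N(0,1)$ noise. We build one experiment for each $(\alpha,\beta)$ and then average over $\alpha\sim N(0,1)$.

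*The rule.* Step $k$ is active with probability $\epsilon_k/2$, independently of everything else. There are three cases.

- At an inactive step, $x_k$ is uniform on $\{e_3,\dots,e_d\}$, or zero if $d=2$.
- At an active step with $k\notin S$, $x_k$ is uniform on $\{\delta_ke_1,\delta_ke_2\}$.
- An active step with $k\in S$ is called *masked* and is described next.

Masked steps update a state $(u,f,R)$ that starts at $(0,0,1)$. Put $\rho=\delta_k/2$, $R'=(1-\rho)R$ and $\Delta=\alpha+\beta u-f$. With a fresh $\nu\sim N(0,1)$, set

$$\zeta=\rho\Delta+\sqrt{\rho R'}\,\nu,\qquad u'=u-\beta\zeta,\qquad x_k=\sqrt{\rho/R'}\,(e_1+u'e_2).$$

After $y_k$ is observed, the new state is

$$\Big(u',\ \frac{f+\sqrt{\rho R'}\,y_k}{1+\rho},\ \frac{R'}{1+\rho}\Big). \tag{8}$$

*The data at times in $S$ do not reveal $\beta$.* Average over $\alpha$ and condition on the earlier data at times in $S$. We claim that $\Delta\sim N(0,R)$. This is true at the start. If it holds before a masked step, then $\zeta$ and $\Delta-\zeta$ are uncorrelated jointly Gaussian variables, with variances $\rho R$ and $R'$. Moreover $\Delta-\zeta=\alpha+\beta u'-f$. Hence

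$$u'\sim N(u,\rho R),\qquad y_k\mid u'\ \sim\ N\big(\sqrt{\rho/R'}\,f,\ 1+\rho\big).$$

The last two entries of (8) are the posterior mean and variance of $\alpha+\beta u'$, so the claim is preserved.

Neither displayed law involves $\beta$, and the state is the same function of the data for both signs. So the data at times in $S$ have the same averaged law $Q^S$ for $\beta=1$ and $\beta=-1$.

*The schedule is followed.* Under the averaged law, $u$ is a martingale with total conditional variance $\sum\rho R\le1$. Also $\alpha-\Delta$ is the posterior mean of $\alpha$, an $L^2$-bounded martingale. So $u$ and $\Delta$ are almost surely bounded. By Fubini's theorem this remains true given $\alpha$, for almost every $\alpha$.

Fix such an $\alpha$ and condition on the whole past. At a masked step, $u'\sim N(\mu,\rho R')$, where $\mu=u-\beta\rho\Delta$ stays bounded. Thus $x_k^\top v$ is Gaussian with second moment

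$$\frac{\rho}{R'}(v_1+\mu v_2)^2+\rho^2v_2^2\ \ge\ \frac{\rho^2(v_1^2+v_2^2)}{2+\mu^2}.$$

By the Paley–Zygmund inequality, the square of a Gaussian variable is at least half its mean square with probability at least $1/12$. This gives the first part of (3) for $k\in S$ when $v_1^2+v_2^2\ge1/2$. For $k\notin S$ it is immediate. The inactive steps cover the remaining unit vectors.

Each masked step raises $\ln(1/R)$ by $\ln\frac{1+\rho}{1-\rho}\le2\delta_k$. By Lemma 3.5 and (4), $\ln(1/R)=O(B_n)$ after step $n$, almost surely. Since $|x_k|^2\le(1+u'^2)/R'$ at masked steps, the second part of (3) holds.

*Conclusion.* Given $\theta$, the data at times outside $S$ are independent of those in $S$. Their regressors are independent of the noise, and $\sum_{k\notin S}(x_k^\top\theta)^2<\infty$ almost surely by (4). By Kakutani (1948), a square summable shift of independent standard Gaussians has a law equivalent to the unshifted law. So the law of these data is equivalent to their law $Q^0$ at $\theta=0$.

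It follows that the averaged laws $Q_+$ and $Q_-$ of the whole log are both equivalent to $Q^S\otimes Q^0$. A consistent estimate of $\beta$ would tend to $1$ in $Q_+$-probability and to $-1$ in $Q_-$-probability, by dominated convergence. This is impossible for equivalent measures. ∎

**Corollary 3.8.** *Let $d\ge2$ and let $B_k$ be bounded. An estimator consistent in all experiments following the schedule exists if and only if $\sum_k\epsilon_k\delta_k^2=\infty$.*

Indeed, for bounded $B_k$, (4) forces this sum to be finite because $\delta_k\le1$. Conversely, if the sum is finite then $S=\emptyset$ satisfies (4).

**Remark 3.9.** Theorem 3.2 concerns estimators that know the schedule but not the feedback rule. It does not classify individual known rules. Theorem 3.4 is also sharp. If the ratio in (1) is merely unbounded, Theorem 3.1 shows, under its hypotheses, that least squares converges when it is updated only at record values of that ratio.

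**Corollary 3.10.** *Let $d\ge2$, $\epsilon_k=k^{-p}$ and $\delta_k=k^{-s}$ with $p,s\ge0$. An estimator consistent in all experiments following the schedule exists if and only if*

$$p+2s\le1\qquad\text{and}\qquad\limsup_n\frac1{B_n}\sum_{k\le n}k^{-p-s}=\infty .$$

*Proof.* If the first condition fails, $S=\emptyset$ satisfies (4). If the second fails, $S=\mathbb N$ does.

Suppose both hold and $\sum_{k\notin S}k^{-p-2s}<\infty$. For $s>0$, Kronecker's lemma gives $\sum_{k\notin S,\,k\le n}k^{-p-s}=o(n^s)$, while the full sum is at least $n^{1-p-s}\ge n^s$. For $s=0$, the sum outside $S$ is bounded and the full sum diverges. In both cases the sum over $S$ is asymptotic to the full sum, so it is not $O(B_n)$. ∎

For $\epsilon_k=1/k$ and $\delta_k=1$, the criterion reads $\liminf B_n/\ln n=0$. For $B_k=k^\gamma$ with $\gamma>0$, it reads $p+2s\le1$ and $\gamma<1-p-s$. With $\lambda_{\min}$ of order $N_n$ and $\ln\lambda_{\max}$ of order $n^\gamma$, condition (1) would require $\gamma<1-p-2s$.

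## 4 Robbins–Monro Example

We now examine one feedback rule analytically. It is essentially the rule that Lai & Robbins (1981) and Lai & Wei (1982) use against least squares. We show that it defeats every estimator. For $r>0$ and an integer $m\ge1$, let

$$x_t=(1,u_t),\qquad u_1=0,\qquad u_{t+1}=u_t-\frac{y_t}{r(t+m)}, \tag{9}$$

with independent $N(0,1)$ noise.

Let $P_0$ be the law of $(y_t)$ at $\theta=0$, where the $y_t$ are independent standard Gaussians. Then $u_t$ converges to some $u_\infty$. The variables

$$\eta_t=r(u_t-u_\infty)=\sum_{s\ge t}\frac{y_s}{s+m}$$

are jointly Gaussian, with $\mathbb E\eta_t^2\sim1/t$ and $0\le\mathbb E\eta_s\eta_t\le1/\max\{s,t\}$. So $\sum_{t\le n}\eta_t^2$ has mean asymptotic to $\ln n$ and variance $O(\ln n)$. Also $\mathbb E(\sum_{t\le n}\eta_t)^2\le2n$.

Let $\bar u_n$ be the average of $u_1,\dots,u_n$. Chebyshev's inequality and Borel–Cantelli along $n=2^{i^2}$ give

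$$T_n:=\sum_{t\le n}(u_t-\bar u_n)^2\sim r^{-2}\ln n\qquad P_0\text{-almost surely}. \tag{10}$$

Since $T_n$ is nondecreasing, (10) holds along the full sequence.

**Proof of Theorem 3.4.** First let $d=2$. Take $r^2=1/(3c)$ and $m\ge2/r^2$. Let $Q$ be the law of $(y_t)$ under (9) when $\theta=(\alpha,r)$ and $\alpha\sim N(0,1/m)$.

By induction, the posterior of $\alpha$ before step $t$ is $N(-ru_t,\,1/(t-1+m))$. So under $Q$ the $y_t$ are independent $N(0,1+a_t)$ with $a_t=1/(t-1+m)$. By Kakutani (1948), such a product is equivalent to the standard one when $\sum_t a_t^2<\infty$. Hence $Q$ and $P_0$ are equivalent.

Now add a safeguard. If after some step $n$ we have $|u_{n+1}|>1$ or $\lambda_{\min}(n)<c\ln n-L$, abandon (9) and alternate between $e_1$ and $e_2$ forever. This rule has the stated bounds on every path.

Let $E$ be the set of response sequences that never trigger the safeguard. By Kolmogorov's inequality, $P_0(\sup_t|u_t|\le1)\ge1-1/(r^2m)\ge1/2$. On that event, the Gram matrix of (9) has determinant $nT_n$ and trace at most $2n$. So $\lambda_{\min}(n)\ge T_n/2\sim\frac32c\ln n$, and $P_0(E)>0$ for a large enough constant $L$.

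The two rules agree on $E$. If $\hat\beta_n$ were consistent for the second coordinate at every $\theta$, then

$$P_0(E\cap\{\hat\beta_n>r/2\})\to0,\qquad Q(E\cap\{\hat\beta_n\le r/2\})\to0.$$

By equivalence, the second limit also holds under $P_0$. So $P_0(E)=0$, a contradiction.

For $d>2$, insert $e_3,\dots,e_d$ after each step and use parameters whose extra coordinates are zero. The extra responses are independent noise, and the same argument applies. ∎

Next we add exploration. Take $r=m=1$, $\theta=0$, no safeguard, and any $A>0$. At step $t$, with probability $\min\{1,A/t\}$, choose $x_t$ uniformly from $\{e_1,e_2\}$. Run (9) on the other steps, with its own step counter. By Theorem 3.3, Algorithm 1 converges with squared error $O(\ln\ln\ln n/\ln n)$.

Least squares does not converge to $\theta$. Subtract $u_\infty$ times the first regressor from the second, which leaves the fitted slope unchanged. Over the steps of (9),

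$$\sum_t\eta_ty_t=\sum_t\frac{y_t^2}{t+1}+\sum_ty_t\eta_{t+1}=(1+o_P(1))\ln n,$$

because the terms $y_t\eta_{t+1}$ are orthogonal with total variance $O(\ln n)$. Each of $e_1,e_2$ is explored $(A/2+o_P(1))\ln n$ times. So in the new coordinates, the Gram matrix $J$ and the vector $b=\sum_t x_ty_t$ satisfy, in probability,

$$J_{11}\sim n,\quad J_{12}=O_P(\sqrt n),\quad J_{22}\sim\Big(1+\frac A2(1+u_\infty^2)\Big)\ln n,\quad b_1=O_P(\sqrt n),\quad b_2\sim\ln n.$$

The fitted slope therefore converges in probability to a wrong value:

$$\frac{b_2-J_{12}b_1/J_{11}}{J_{22}-J_{12}^2/J_{11}}\ \longrightarrow\ \frac1{1+A(1+u_\infty^2)/2}>0.$$

This does not contradict Rawson and Balan, whose greedy rule is different. It shows that their accounting needs a different estimator when the feedback is arbitrary.

## 5 Summary

Theorem 3.2 determines exactly which exploration schedules allow consistent estimation under unknown feedback, and it needs only bounded noise variance. For bounded regressors the threshold is $\sum_k\epsilon_k\delta_k^2=\infty$, and Theorem 3.3 gives the iterated logarithm rate for Algorithm 1. Theorem 3.4 shows that the logarithm in the Lai–Wei condition is a barrier for all estimators when only the extreme eigenvalues are controlled. In Section 4, exploration with probability $1/t$ is enough for Algorithm 1 but not for least squares.

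## References

Cesa-Bianchi, N., Gentile, C., and Orabona, F. Robust bounds for classification via selective sampling. *ICML*, 2009.

Chen, H.-F. and Guo, L. *Identification and Stochastic Adaptive Control*. Birkhäuser, 1991.

Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. Accurate inference for adaptive linear models. *ICML*, 2018.

Dubins, L. E. and Savage, L. J. A Tchebycheff-like inequality for stochastic processes. *Proc. Natl. Acad. Sci.*, 53, 1965.

Freedman, D. A. On tail probabilities for martingales. *Ann. Probab.*, 3, 1975.

Guo, L. Estimating time-varying parameters by the Kalman filter based algorithm: stability and convergence. *IEEE Trans. Automat. Control*, 35, 1990.

Kakutani, S. On equivalence of infinite product measures. *Ann. Math.*, 49, 1948.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. J. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

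Kulis, B. and Bartlett, P. L. Implicit online learning. *ICML*, 2010.

Lai, T. L. and Robbins, H. Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes. *Z. Wahrsch. Verw. Gebiete*, 56, 1981.

Lai, T. L., Robbins, H., and Wei, C. Z. Strong consistency of least squares estimates in multiple regression. *Proc. Natl. Acad. Sci.*, 75, 1978.

Lai, T. L. and Wei, C. Z. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 10, 1982.

Lattimore, T. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

Nassiri-Toussi, K. and Ren, W. On the convergence of least squares estimates in white noise. *IEEE Trans. Automat. Control*, 39, 1994.

Rawson, M. and Balan, R. Convergence guarantees for deep epsilon greedy policy learning. arXiv preprint, December 2021.

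Shen, Y., Zhang, Y., and Zhou, W.-X. SGD with dependent data: optimal estimation, regret, and inference. arXiv:2601.01371, 2026.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*, 2018.

Sternby, J. On consistency for the method of least squares using martingale theory. *IEEE Trans. Automat. Control*, 22, 1977.

Wei, C. Z. Asymptotic properties of least-squares estimates in stochastic regression models. *Ann. Statist.*, 13, 1985.

## Appendix

**Proof of Theorem 3.3.** Fix an integer $\kappa$ and argue on the set $\Omega_\kappa$ where (3) holds. There $|x_t|\le X:=\exp(\kappa\sup_kB_k)$. Constants $C$ below do not depend on $j$ or $n$.

*One stage.* In stage $j$, each update multiplies $M$ on the right by $I-x_tx_t^\top/(2^j+|x_t|^2)$. So $M$ has operator norm at most 1, and $|w_t|\le2^{-j}|x_t|$. Each update lowers $\|M\|_F^2$ by exactly $(2^{j+1}+|x_t|^2)|w_t|^2$. Hence

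$$\sum_{t\in\text{stage }j}|w_t|^2\le d\,2^{-j}. \tag{11}$$

Let $Z_j=\sum_{t\in\text{stage }j}w_t\xi_t$. Both $w_t$ and the stage containing $t$ are $\mathcal G_t$-measurable, so $\mathbb E|Z_j|^2\le\sigma^2d2^{-j}$. Thus $Z_j\to0$ almost surely.

If stage $j$ ends with estimate $\theta_j$, then $\theta_j-\theta=M(\theta_{j-1}-\theta)+Z_j$, where $M=I-\sum_tw_tx_t^\top$ is the final matrix of the stage. Therefore

$$|\theta_j-\theta|\le\tfrac12|\theta_{j-1}-\theta|+|Z_j|. \tag{12}$$

*Number of stages.* Let $M_k$ be the matrix at the start of block $k$. Since $\|M_k\|_F>1/2$, its longest row has norm at least $1/(2\sqrt d)$. Let $v_k$ be that row, normalized. Let $A_k$ be the event that some $t$ in block $k$ has $|x_t^\top v_k|\ge\delta_k/\kappa$.

Suppose block $k$ lies inside stage $j$ and $A_k$ occurs at step $t$. From

$$M_kx_t=(2^j+|x_t|^2)w_t+\sum_{s\in\text{block }k,\,s<t}w_s\,x_s^\top x_t$$

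we get

$$\frac{\delta_k}{2\kappa\sqrt d}\le(2^j+X^2)\sqrt h\,\Big(\sum_{s\in\text{block }k}|w_s|^2\Big)^{1/2}.$$

By (11), the blocks inside stage $j$ contribute at most $C2^j$ to $\sum_k\delta_k^21_{A_k}$. At most one further block crosses the end of each stage, and it contributes at most 1.

By Lemma 3.5, $\sum_{k\le n}\delta_k^21_{A_k}\ge N_n/(2\kappa)-O(1)$ almost surely on $\Omega_\kappa$. So every stage ends, and for large $n$ the stage $j_n$ running after block $n$ satisfies

$$2^{j_n}\ge N_n/C. \tag{13}$$

Together with (12) and $Z_j\to0$, this proves convergence.

*The rate.* Fix a coordinate $i$ and put $\chi_t=w_{t,i}\xi_t1\{t\in\text{stage }j,\ |x_t|\le X\}$. By (11) and $|w_t|\le X2^{-j}$,

$$\sum_t\mathbb E[|\chi_t|^q\mid\mathcal G_t]\le C2^{-j(q-1)}.$$

Truncate each $\chi_t$ at $\tau=2^{-j/2}/j$. Some term changes with probability at most $Cj^q2^{-j(q/2-1)}$, which is summable in $j$. The absolute conditional means of the truncated terms sum to at most $C2^{-j(q-1)}\tau^{1-q}=o(2^{-j/2})$.

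After centering, the terms are bounded by $2\tau$ and their conditional variances sum to at most $\sigma^2d2^{-j}$. By the inequality of Freedman (1975), their sum exceeds $\ell$ in absolute value with probability at most

$$2\exp\Big(-\frac{\ell^2}{2\sigma^2d2^{-j}+4\tau\ell}\Big).$$

For $\ell=C\sqrt{2^{-j}\ln j}$ with $C$ large, this is summable in $j$. So $|Z_j|=O(\sqrt{2^{-j}\ln j})$ almost surely on $\Omega_\kappa$. Since $1/2<1/\sqrt2$, (12) gives the same bound for $|\theta_j-\theta|$. By (13), the squared error at all times $t\ge nh$ is $O(\ln\ln N_n/N_n)$. ∎
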